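# Sharp Rates for Inverse Conditional Mean Independence: Kernel Spectrum and Response Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhang and Li (2026) estimate the central subspace from projection- and kernel-based inverse conditional mean independence (ICMI) matrices, and bound the estimation error of these matrices by $\sqrt{p/n}$. Under the same sub-Gaussian condition, we prove a bound that adapts to the signal strength and to the spectrum of the response kernel. It is never of larger order and can be polynomially smaller. We also prove a minimax lower bound for each fixed kernel and response distribution, which matches the kernel-based upper bound under explicit conditions. For a high-dimensional response with $q$ components, the signal has order at most $1/q$, so the earlier theory needs $n\gg pq^2$. At that signal order, we show that the original estimators attain the minimax rate $\sqrt{p/n}+\sqrt{pq}/n$. Thus $n\gg p+\sqrt{pq}$ is necessary and sufficient for uniform consistency.

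## 1 Introduction

Let $X\in\mathbb R^p$ be a predictor with covariance matrix $\Sigma>0$, and let $Y\in\mathbb R^q$ be a response. Sufficient dimension reduction seeks the smallest subspace whose projection of $X$ carries all the information about $Y$. This is the central subspace $\mathcal S_{Y|X}$, and we treat its dimension $d$ as known. Sliced inverse regression (SIR; Li, 1991) and cumulative slicing (Zhu et al., 2010) estimate it from $E(X\mid Y)$ when $q=1$.

To handle multivariate responses, Liu, Zhang and Li (2026), hereafter LZL, introduced two ICMI matrices. One is built from angles between responses and the other from a translation-invariant kernel. For either matrix $\Lambda$ and sub-Gaussian $X$, their main results (Theorems 2, 3 and 6) give

$$
\|\widehat\Lambda-\Lambda\|\le C\|\Sigma\|\sqrt{\{p+\log(1/\alpha)\}/n}\tag{1}
$$

with probability at least $1-\alpha$. They also give the rate $\sqrt{p/n}$ for $\widehat\Sigma^{-1}\widehat\Lambda$ when the eigenvalues of $\Sigma$ are bounded above and below.

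The bound (1) is informative about $\mathcal S_{Y|X}$ only if it is smaller than the nonzero eigenvalues of $\Lambda$. These eigenvalues tend to zero when $q$ grows or the bandwidth shrinks, even under strong dependence between $X$ and $Y$. We show that the estimation error shrinks as well, and determine how fast.

Let $\kappa_1$ and $\kappa_2$ be the operator and Hilbert–Schmidt norms of the centered response kernel, and let $\lambda$ be the signal strength. The rate for the central subspace turns out to be

$$
r(\lambda)=\sqrt{\frac{\kappa_1p}{n\lambda}}+\frac{\kappa_2\sqrt p}{n\lambda},\tag{2}
$$

and the rate for the matrix is $\lambda r(\lambda)$. Theorems 1 and 2 give the upper bounds, with explicit logarithmic terms, and imply (1). Theorem 3 gives the lower bound. Theorem 4 treats high-dimensional responses with no logarithmic loss.

Several earlier results are close to ours. Damian et al. (2025) study kernel-weighted matrix U-statistics for normal predictors. For first-order moments they obtain error $\epsilon$ when $n\gtrsim p/\epsilon+pd/\epsilon^2$, which again needs $n\gg pq^2$ at signal $1/q$. Mai et al. (2025) prove entrywise bounds for the martingale difference divergence matrix, with constants depending on $q$. For scalar responses, Lin et al. (2021) and Huang et al. (2023) obtain minimax rates in terms of the eigenvalues of $\operatorname{Cov}\{E(X\mid Y)\}$.

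The two-term form of (2) is known from low-rank matrix denoising with independent noise (Cai and Zhang, 2018); see also Cai et al. (2021) on diagonal deletion. In our problem the features are nonlinear and may be infinite-dimensional, their spectrum is arbitrary, and they depend on the predictors. General inequalities for matrix U-statistics, with logarithmic dimension factors, are due to Minsker and Wei (2019).

Section 2 gives the upper bounds and Section 3 the lower bound. Section 4 studies high-dimensional responses, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2 ICMI matrices via projection and kernel

### 2.1 Methodology

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $n\ge5$, and let $P$ be the law of $Y$. Consider kernels

$$
K_w(y,y')=\langle\phi_w(y),\phi_w(y')\rangle,\qquad\|\phi_w(y)\|\le1,
$$

indexed by an anchor $w\in\mathbb R^q$. The features are jointly measurable and take values in a separable real Hilbert space. Define

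$$
\Lambda=E\{(X_1-EX)(X_2-EX)^TK_{Y_3}(Y_1,Y_2)\}.
$$

This covers both constructions of LZL.

* **Kernel case.** Here $K_w=K$ does not depend on $w$. Translation invariance is not required.
* **Projection case.** Here $K_w(y,y')=1-\frac2\pi\operatorname{ang}(y-w,y'-w)$, and $\frac\pi2\Lambda$ is their matrix $\Lambda_{\rm PR}$. The feature is $v\mapsto\operatorname{sign}\{v^T(y-w)\}$, viewed in $L_2$ of the uniform law on the unit sphere.

An angle involving a zero vector is set to $\pi/2$. For atomless $P$, another constant convention changes the estimator $\widehat\Lambda$ below only by a multiple, of order $n^{-2}$, of the sample covariance matrix $\widehat\Sigma$.

For an array $k=(k_{ijs})$, put

$$
H_{ii'jj's}[k]=\tfrac14(X_i-X_{i'})(X_j-X_{j'})^T(k_{ijs}-k_{ij's}-k_{i'js}+k_{i'j's}).
$$

Let $K_{ijs}=K_{Y_s}(Y_i,Y_j)$. Averaging $H[K]$ over all $n^5$ tuples gives the estimator of LZL,

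$$
\widehat\Lambda=\frac1{n^3}\sum_{i,j,s}K_{ijs}(X_i-\bar X)(X_j-\bar X)^T.
$$

Averaging over tuples of five distinct indices gives its unbiased version $\widetilde\Lambda$. Let $\widehat{\mathcal S}$ and $\widetilde{\mathcal S}$ be spanned by the $d$ leading eigenvectors of $\widehat\Sigma^{-1}\widehat\Lambda$ and $\widehat\Sigma^{-1}\widetilde\Lambda$. They are defined arbitrarily if $\widehat\Sigma$ is singular.

Put $Z=\Sigma^{-1/2}(X-EX)$. Write $M,\widehat M,\widetilde M,\widehat S$ for $\Lambda,\widehat\Lambda,\widetilde\Lambda,\widehat\Sigma$ multiplied on both sides by $\Sigma^{-1/2}$. The eigenvalues of $M$ are $\lambda_1\ge\dots\ge\lambda_p\ge0$. With $\Pi$ denoting orthogonal projection and $\|\cdot\|$ the operator norm, our loss is

$$
\operatorname{dist}(\mathcal S,\mathcal S')=\|\Pi_{\Sigma^{1/2}\mathcal S}-\Pi_{\Sigma^{1/2}\mathcal S'}\|.
$$

Let $T_w$ be the covariance operator of $\phi_w(Y)$. It has the same nonzero eigenvalues as the integral operator on $L_2(P)$ whose kernel is $K_w$, centered in both arguments. Define

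$$
\kappa_1=\sup_w\|T_w\|,\qquad\kappa_2=\sup_w\|T_w\|_{\rm HS}.
$$

The Cauchy–Schwarz inequality and $\operatorname{tr}T_w\le1$ give

$$
\lambda_1\le\kappa_1\le\kappa_2\le\sqrt{\kappa_1}\le1.\tag{3}
$$

### 2.2 Asymptotic properties

**Condition 1.** $E\exp\{(u^TZ)^2/L^2\}\le2$ for every unit vector $u$.

**Condition 2.** $E[\exp\{(u^TZ)^2/L^2\}\mid Y]\le2$ almost surely, for every unit vector $u$.

Condition 1 is the assumption of LZL. Condition 2 is stronger, and in Theorems 1 and 2 it only removes a logarithm. Positive constants $c,C$ depend only on $L$ unless stated otherwise.

For $\alpha\in(0,1)$, set

$$
t=\log(e/\alpha),\qquad m=p+t,\qquad\bar\kappa=\kappa_1+\frac{t+\log n}n,\qquad\ell=\log\frac e{\max(\kappa_1,m/n)}.
$$

If Condition 2 holds, set $\ell=1$ instead. Define

$$
\Delta(x)=\sqrt{\frac{x\ell\bar\kappa m}n}+\frac{\ell(\bar\kappa m+\kappa_2\sqrt m)}n.
$$

**Theorem 1.** *Assume Condition 1 and $m\le n$. With probability at least $1-\alpha$,*

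$$
\|\widetilde M-M\|\le C\Delta(\lambda_1),\qquad\|\widehat M-M\|\le C\{\Delta(\lambda_1)+n^{-1}\}.
$$

*If $m\le cn$, the same two bounds, multiplied by $(\|\Sigma\|\|\Sigma^{-1}\|)^{1/2}$, hold for $\|\widehat\Sigma^{-1}\widetilde\Lambda-\Sigma^{-1}\Lambda\|$ and $\|\widehat\Sigma^{-1}\widehat\Lambda-\Sigma^{-1}\Lambda\|$, respectively.*

By (3), $\ell\bar\kappa$ and $\ell\kappa_2$ are bounded. Hence $\Delta(\lambda_1)+n^{-1}\le C\sqrt{m/n}$, and Theorem 1 contains (1) throughout the range $m\le n$. For fixed $\alpha$ and $p=o(n)$, the new bound is $o(\sqrt{p/n})$ whenever $\lambda_1\to0$.

The factor $\ell$ cannot be dropped under Condition 1 alone. To see this, let $Y$ be uniform on $\{1,\dots,b\}$ with $b\ge3$, and let $K(y,y')=(1-|y-y'|)_+$. Take $X=\mu(Y)+\varepsilon\sigma(Y)$ with an independent random sign $\varepsilon$. Set $\mu(1)=1$, $\mu(2)=-1$ and $\sigma(1)=\sigma(2)=\sqrt{\log b}$, with $\mu=0$ and $\sigma=1$ elsewhere. Condition 1 holds uniformly in $b$, while $\kappa_1=1/b$ and $\Lambda=2/b^2$. By the delta method, the limiting variance of $\sqrt n(\widehat\Lambda-\Lambda)$ is

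$$
4b^{-2}\operatorname{Var}\{X\mu(Y)\}\asymp\lambda_1\kappa_1\log(1/\kappa_1).
$$

For subspace estimation we assume

$$
\operatorname{span}(\Lambda)=\Sigma\mathcal S_{Y|X}.\tag{4}
$$

This combines the usual linearity and coverage requirements.

**Theorem 2.** *Assume Condition 1, (4) and $m\le n$. With probability at least $1-\alpha$,*

$$
\operatorname{dist}(\widetilde{\mathcal S},\mathcal S_{Y|X})\le C\left\{\sqrt{\frac{\ell\bar\kappa m}{n\lambda_d}}+\frac{\ell\kappa_2\sqrt m}{n\lambda_d}\right\}.
$$

*The same holds for $\widehat{\mathcal S}$ with the additional term $C/(n\lambda_d)$.*

The constant does not depend on $d$, $q$, $\lambda_1/\lambda_d$ or $\Sigma$.

As an illustration, fix $q$, let $Y$ have a bounded density, and use a Gaussian or Laplace kernel with bandwidth $h\to0$. Then $\sup_yEK(y,Y)=O(h^q)$ and $EK(Y_1,Y_2)^2\asymp h^q$, so $\kappa_1\asymp\kappa_2^2\asymp h^q$. If $\lambda_d\asymp h^q$, the error of $\widetilde{\mathcal S}$ is at most of order $\sqrt{p/n}+\sqrt{ph^{-q}}/n$, up to logarithms. The bound (1) yields only $h^{-q}\sqrt{p/n}$.

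The next result compares the two estimators. Its second part is useful because adding a multiple of $\widehat\Sigma$ to $\widehat\Lambda$ leaves $\widehat{\mathcal S}$ unchanged.

**Proposition 1.** *(i) For every sample, $\|\widehat M-\widetilde M\|\le80\|\widehat S\|/n$.*

*(ii) Assume Condition 1 and $p\le n$. In the kernel case assume $K(y,y)\equiv1$, and in the projection case assume that $P$ is atomless. For $a_0\in\mathbb R$, let $\nu_r=\|K_{123}-a_0\|_{L_r}$. There are numbers $a_n\ge c$ and $b_n$ such that*

$$
E\|\widehat M-a_n\widetilde M-b_n\widehat S\|\le C\nu_4\sqrt p/n.
$$

*Under Condition 2, $\nu_4$ may be replaced by $\nu_2$.*

## 3 Minimax lower bound

Fix a kernel $K$ without an anchor and a response law $P$ with $\kappa_1>0$. Let $\mathcal P_\lambda$ consist of the joint laws for which

* $X\sim N(0,I_p)$, $Y\sim P$, and Condition 2 holds with $L=2$;
* $\mathcal S_{Y|X}=\operatorname{span}(u)$ and $\Lambda=\lambda uu^T$ for some unit vector $u$.

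**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $p\ge2$ and $0<\lambda\le c\kappa_1^2$, then*

$$
\inf_{\check{\mathcal S}}\sup_{\mathcal P_\lambda}\Pr\big[\operatorname{dist}(\check{\mathcal S},\mathcal S_{Y|X})\ge c\min\{1,r(\lambda)\}\big]\ge\tfrac18,
$$

$$
\inf_{\check\Lambda}\sup_{\mathcal P_\lambda}\Pr\big[\|\check\Lambda-\Lambda\|\ge c\lambda\min\{1,r(\lambda)\}\big]\ge\tfrac18.
$$

*The infima are over all estimators, which may use $K$, $P$ and $\lambda$. On the larger range $0<\lambda\le c\kappa_2^2$, both statements hold with their thresholds multiplied by $\kappa_2/\sqrt{\kappa_1}$.*

If $n\kappa_1\ge\log n$, Theorems 1 and 2 with $\alpha=1/10$ match the displayed bounds up to constants. (For the matrix, use the zero estimator when $r(\lambda)$ is bounded away from zero.) For smaller $\kappa_1$, they match up to $\sqrt{\log n}$.

If $\kappa_2^2\asymp\kappa_1$, as in the bandwidth example, the lower bound covers all signals up to a constant multiple of the upper limit $\kappa_1$ in (3). If also $K(y,y)\equiv1$, the original estimator $\widehat{\mathcal S}$ satisfies the same bound in probability as $\widetilde{\mathcal S}$. Indeed, $a_0=EK(Y_1,Y_2)$ gives $\nu_2^2\le\kappa_2^2+2\kappa_1$, so Proposition 1(ii) and Lemma A.2 below apply.

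## 4 ICMI matrices with a high-dimensional response

**Condition 3.** The law $P$ is atomless, $EY=0$ and $E\|Y\|^2=q$. Moreover, $E\exp\{(v^TY)^2/L^2\}\le2$ for all unit $v$, and $\|\,\|Y\|^2-q\|_{L_8}\le L\sqrt q$.

Independent, standardized, continuous sub-Gaussian coordinates are one example. We use either the projection case or a positive semidefinite kernel

$$
K(y,y')=K_0(\|y-y'\|^2/q).
$$

Here $K_0$ is fixed, $K_0(0)=1$, $K_0$ is twice continuously differentiable near $2$, and $K_0'(2)<0$. This includes the Gaussian, Laplace and rational quadratic kernels, scaled to the typical distance between responses. Constants in this section may also depend on $K_0$.

**Theorem 4.** *Assume Condition 3.*

*(i) Under Condition 1 and $p\le n$, we have $\lambda_1\le C/q$ and*

$$
E\|\widetilde M-M\|\le\frac Cq\left(\sqrt{\frac pn}+\frac{\sqrt{pq}}n\right).
$$

*If (4) also holds, then*

$$
E\operatorname{dist}(\widehat{\mathcal S},\mathcal S_{Y|X})+E\operatorname{dist}(\widetilde{\mathcal S},\mathcal S_{Y|X})\le\frac C{q\lambda_d}\left(\sqrt{\frac pn}+\frac{\sqrt{pq}}n\right).
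$$

*(ii) If $p\ge2$, $q\ge C$ and $0<\theta\le c$, then*

$$
\inf_{\check{\mathcal S}}\sup_{\mathcal P_{\theta/q}}E\operatorname{dist}(\check{\mathcal S},\mathcal S_{Y|X})\ge c\min\left\{1,\sqrt{\frac p{n\theta}}+\frac{\sqrt{pq}}{n\theta}\right\}.
$$

*In the projection case, $\mathcal P_\lambda$ refers to the kernel $\bar K=\int K_w\,dP(w)$, which gives the same $\Lambda$.*

Fix a small $\theta$ and $L\ge2$. Consider the laws with $Y\sim P$ that satisfy Condition 1, (4) and $\lambda_d\ge\theta/q$. For large $q$, their minimax risk is of exact order

$$
\min\{1,\sqrt{p/n}+\sqrt{pq}/n\},
$$

and the unmodified estimators of LZL attain it. The required sample size is therefore $n\gg p+\sqrt{pq}$, compared with $n\gg pq^2$ from (1). In particular, the rate $\sqrt{p/n}$ persists for all $q=O(n)$.

The signal order $1/q$ occurs in ordinary models. If $(X,Y)$ is jointly normal with $Y\sim N(0,I_q)$, then $q\lambda_d$ equals $\beta+O(q^{-1/2})$ times the squared $d$th canonical correlation. The constant $\beta>0$ is given in (A.8).

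## 5 Discussion

The accuracy of ICMI estimation depends on the response kernel through two norms. For a fixed kernel, response law and signal strength, Theorem 3 shows that $\sqrt{p/n}$ cannot be improved in general. The gains arise for weak signals, small bandwidths and many responses.

Some questions remain. We have not determined the best logarithmic factor in the second term of $\Delta$ under Condition 1 alone. For a general kernel, the lower bound does not cover every feasible signal strength. For the projection method, Theorem 1 uses a supremum over anchors, and we have not shown that this is sharp for every response law. The second-order (inverse conditional variance) matrices of LZL are not treated here.

## Appendix: Proofs

Throughout, $X$ is replaced by $Z$ in $H[k]$. For a random vector or operator, $\|A\|_{L_r}=(E\|A\|^r)^{1/r}$. We use symmetrization and the following standard facts. For (F1)–(F3) and (F5), see Vershynin (2018).

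**(F1)** There is a set $\mathcal N$ of at most $9^p$ unit vectors with $\|A\|\le2\max_{u,v\in\mathcal N}|u^TAv|$ for all $p\times p$ matrices $A$. For symmetric $A$, one may take $u=v$. Since $m=p+t$, this gives $\|A\|_{L_t}\le C\max_{u,v\in\mathcal N}\|u^TAv\|_{L_m}$.

**(F2)** A sum $W$ of independent variables in $[0,b]$ satisfies $\|W-EW\|_{L_r}\le C(\sqrt{rbEW}+rb)$ for $r\ge1$. Hence $\|W\|_{L_r}\le C(EW+rb)$.

**(F3)** Let $e,e'$ be independent vectors with independent centered coordinates of sub-Gaussian norm at most $\tau$. For a fixed vector $x$ and matrix $G$,

$$
\|e^Tx\|_{L_r}\le C\tau\sqrt r\|x\|,\qquad\|e^TGe'\|_{L_r}\le C\tau^2(\sqrt r\|G\|_F+r\|G\|).
$$

**(F4)** For random signs $\varepsilon_i$ and vectors $h_i$ in a Hilbert space, the Kahane–Khintchine inequality gives $\|\sum\varepsilon_ih_i\|_{L_r}\le C\sqrt r(\sum\|h_i\|^2)^{1/2}$. For symmetric matrices $B_i$ of size at most $n$, Theorem 4.1 of Tropp (2012) gives $\|\sum\varepsilon_iB_i\|_{L_r}\le C\sqrt{r+\log n}\,\|\sum B_i^2\|^{1/2}$.

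**(F5)** Let $(U_i,V_i)\in\mathbb R^a\times\mathbb R^b$ be i.i.d. pairs of vectors with bounded sub-Gaussian norms. Bernstein's inequality and a net give $\|N^{-1}\sum_{i\le N}U_iV_i^T-EU_1V_1^T\|_{L_r}\le C(\sqrt x+x)$, where $x=(a+b+r)/N$. In particular, $\|\widehat S-I\|_{L_t}\le C\sqrt{m/n}$ when $m\le2n$.

**(F6)** Let $\zeta$ be a standard normal vector and let $F$ be $b$-Lipschitz. Then $\Pr\{F(\zeta)>EF(\zeta)+bx\}\le e^{-x^2/2}$. If $F$ is also smooth, then $Ee^{F-EF}\le E\exp(\pi^2\|\nabla F\|^2/8)$ (Pisier, 1986, Theorem 2.2).

### Proof of Proposition 1

(i) Fix a unit vector $u$ and put $x_i=u^T(Z_i-\bar Z)$. Then

$$
|u^TH_{ii'jj's}[k]u|\le\tfrac14(x_i^2+x_{i'}^2+x_j^2+x_{j'}^2)(|k_{ijs}|+|k_{ij's}|+|k_{i'js}|+|k_{i'j's}|).\tag{A.1}
$$

Consider the uniform distributions on all tuples and on distinct tuples. Their absolute difference has total mass at most $20/n$, and its marginals are uniform by symmetry. Since $|K_{ijs}|\le1$, we get $|u^T(\widehat M-\widetilde M)u|\le80u^T\widehat Su/n$.

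(ii) Put $k_{ijs}=K_{ijs}-a_0$ for distinct $i,j,s$, and $k_{ijs}=0$ otherwise. Let $\widehat M[k]$ be the average of $H[k]$ over all tuples.

In the projection case, $\sum_s(K_{ijs}-k_{ijs})$ almost surely equals $(n-2)a_0$ for $i\ne j$ and $n-1$ for $i=j$. Because $\sum_i(Z_i-\bar Z)=0$, it follows that $\widehat M=\widehat M[k]+b_n\widehat S$ for a constant $b_n$. In the kernel case, the same argument gives $\widehat M=\frac n{n-2}\widehat M[k]+\frac{1-a_0}n\widehat S$.

On distinct tuples, $H[k]=H[K]$. These tuples therefore contribute $a_n\widetilde M$, with $a_n\ge c$. Each index occurs in $O(n^3)$ of the remaining tuples. By (A.1), their contribution lies between the matrices

$$
\pm n^{-2}\sum_i\omega_i(Z_i-\bar Z)(Z_i-\bar Z)^T
$$

in the semidefinite order. Here $\omega_i\ge0$ depends only on the responses, and $\|\omega_i\|_{L_r}\le C\nu_r$.

For $z>0$ we have $\omega_i\le z+\omega_i^2/z$. The expected norm of this contribution is thus at most

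$$
n^{-1}\big\{zE\|\widehat S\|+z^{-1}\max_iE(\omega_i^2\|Z_i-\bar Z\|^2)\big\}.
$$

The maximum is at most $Cp\nu_4^2$ by Cauchy–Schwarz. Under Condition 2, conditioning on the responses bounds it by $Cp\nu_2^2$. Optimizing over $z$ completes the proof. ∎

### Proof of Theorem 1

Apply Lemma A.1 below and let $\eta\downarrow\lambda_1$. This gives $\|\widetilde M-M\|_{L_t}\le C\Delta(\lambda_1)$. Markov's inequality, (F5) and Proposition 1(i) now give the first two bounds, together with $\|\widehat S-I\|\le C\sqrt{m/n}$, with probability at least $1-\alpha$.

If $m\le cn$, then $\|\widehat S^{-1}\|\le2$ on this event, and

$$
\|\widehat S^{-1}\widetilde M-M\|\le2\|\widetilde M-M\|+C\lambda_1\sqrt{m/n}\le C\Delta(\lambda_1)
$$

by (3). Finally,

$$
\widehat\Sigma^{-1}\widetilde\Lambda-\Sigma^{-1}\Lambda=\Sigma^{-1/2}(\widehat S^{-1}\widetilde M-M)\Sigma^{1/2}.
$$

The same argument applies to $\widehat\Lambda$. ∎

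**Lemma A.1.** *Assume Condition 1 and $m\le n$. For $\eta>0$ and $Q=(M+\eta I)^{-1/2}$,*

$$
\|Q(\widetilde M-M)Q\|_{L_t}\le C\Delta(\eta)/\eta.
$$

**Proof.** We use the permutation argument of Hoeffding (1963) and the symmetrization argument of Rudelson (1999). We also separate large and small coordinates, as is common in covariance estimation (Adamczak et al., 2010).

***Step 1: Reduction to independent blocks.*** Let $N=\lfloor n/5\rfloor$. Divide $5N$ observations into $N$ anchors $w_1,\dots,w_N$ and two blocks of $N$ pairs. Put

$$
\phi=N^{-1/2}(\phi_{w_1},\dots,\phi_{w_N}).
$$

Its kernel is the average of the $K_{w_s}$. Given the anchors, its covariance operator $T$ therefore satisfies $\|T\|\le\kappa_1$ and $\|T\|_{\rm HS}\le\kappa_2$.

For the $i$th pair $(Z,Y),(Z',Y')$ of the first block, put

$$
V_i=(Z-Z')/\sqrt2,\qquad\psi_i=\{\phi(Y)-\phi(Y')\}/\sqrt2.
$$

Define $V_j',\psi_j'$ in the same way from the second block. Write $v\otimes h$ for the map $g\mapsto\langle h,g\rangle v$. Given the anchors,

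$$
\|\psi_i\|^2\le2,\qquad E\psi_i\otimes\psi_i=T,\qquad EV_i\otimes\psi_i=A:=EZ\otimes\phi(Y).
$$

Also $E\exp\{(u^TV_i)^2/L^2\}\le4$ for unit $u$.

Let $A+E_1$ and $A+E_2$ be the two block averages of $V\otimes\psi$. Averaging $(A+E_1)(A+E_2)^*$ over all permutations of the sample gives $\widetilde M$. By Minkowski's inequality, it suffices to bound the four terms of

$$
(A+E_1)(A+E_2)^*-M=(AA^*-M)+E_1A^*+AE_2^*+E_1E_2^*,\tag{A.2}
$$

each multiplied on both sides by $Q$.

***Step 2: The anchors.*** We have $AA^*=N^{-1}\sum_sM_{w_s}$, where $M_w=E\{Z_1Z_2^TK_w(Y_1,Y_2)\}$. The summands are independent, have mean $M$, and satisfy $0\preceq M_w\preceq\kappa_1I$.

For unit $u$, the variables $u^TQM_{w_s}Qu$ lie in $[0,\kappa_1/\eta]$ and have mean at most one. Put $z=\kappa_1m/(n\eta)$. Facts (F1) and (F2) give

$$
\|Q(AA^*-M)Q\|_{L_t}\le C(\sqrt z+z),\qquad\|A^*Q\|_{L_t}\le C(1+\sqrt z).\tag{A.3}
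$$

The second bound uses $\|A^*Q\|^2\le1+\|Q(AA^*-M)Q\|$. In Steps 3 and 4 we condition on the anchors.

***Step 3: Gram matrices.*** Let $\Psi x=\sum_ix_i\psi_i$ for $x\in\mathbb R^N$. Define $\Psi'$ likewise, and put $G=\Psi^*\Psi'$.

Write $y=\|\Psi\|_{L_{2t}}$, so that $y^2=\|\sum\psi_i\otimes\psi_i\|_{L_t}$. Symmetrization and (F4), applied on the span of the $\psi_i$, give $y^2\le N\kappa_1+C\sqrt{t+\log n}\,y$. Hence

$$
\|\Psi\|_{L_{2t}}^2\le Cn\bar\kappa.\tag{A.4}
$$

Given the second block, $\|G\|_F^2=\sum_i\|\Psi'^*\psi_i\|^2$ is a sum of independent terms in $[0,2\|\Psi'\|^2]$. Its conditional mean is $N\sum_j\langle\psi_j',T\psi_j'\rangle$. The terms of this last sum lie in $[0,2\kappa_1]$ and have mean $\operatorname{tr}T^2\le\kappa_2^2$. Two applications of (F2), together with $t\le n\bar\kappa$, give

$$
\big\|\,\|G\|_F^2\big\|_{L_t}\le C(n^2\kappa_2^2+tn\kappa_1+tn\bar\kappa)\le Cn^2(\kappa_2^2+\bar\kappa^2).\tag{A.5}
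$$

***Step 4: The linear and bilinear terms.*** Suppose first that only Condition 1 is available. Let $\tau^2=2L^2\ell$, and split $u^TV_i=a_i(u)+b_i(u)$, where $a_i(u)=u^TV_i\,1\{|u^TV_i|>\tau\}$. Then

$$
E\exp\{a_i(u)^2/(2L^2)\}\le1+4e^{-\ell}.
$$

Thus $R^2=\max_{u\in\mathcal N}\sum_ia_i(u)^2$ satisfies $Ee^{R^2/(2L^2)}\le9^p\exp(4ne^{-\ell})$. By the definition of $\ell$,

$$
\|R\|_{L_{2t}}^2\le C\max(m,n\kappa_1).
$$

Set

$$
J=R\min(\|\Psi\|,\sqrt m)+\tau\sqrt m\|\Psi\|,
$$

and define $J'$ from the second block. Bound the minimum by $\|\Psi\|$ if $n\kappa_1\le m$, and by $\sqrt m$ otherwise. In both cases (A.4) gives

$$
\|J\|_{L_t}\le C\sqrt{\ell mn\bar\kappa}.\tag{A.6}
$$

Now condition on the data and introduce independent signs. For $u\in\mathcal N$, write

$$
W_u=\sum_i\varepsilon_i(u^TV_i)\psi_i=W_u^a+W_u^b
$$

according to the above splitting. Define $W_v'$ similarly, with new signs. We have $\|W_u^a\|\le R\|\Psi\|$ deterministically. Combining this with (F3) and (F4) gives, for any fixed $h$,

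$$
\|W_u^a\|_{L_m}\le CR\min(\|\Psi\|,\sqrt m),\qquad\|\langle W_u^b,h\rangle\|_{L_m}\le C\tau\sqrt m\|\Psi\|\|h\|.
$$

Fact (F3) also gives

$$
\|\langle W_u^b,W_v'^b\rangle\|_{L_m}\le C\tau^2(\sqrt m\|G\|_F+m\|\Psi\|\|\Psi'\|).
$$

Since the two sets of signs are independent, these estimates yield

$$
\|\langle W_u,h\rangle\|_{L_m}\le CJ\|h\|,\qquad\|\langle W_u,W_v'\rangle\|_{L_m}\le C(JJ'+\tau^2\sqrt m\|G\|_F).
$$

Under Condition 2, condition only on the responses. The variables $\varepsilon_iu^TV_i$ are then independent, centered and sub-Gaussian. By (F3), the last display holds with $R=0$ and $\tau=CL$, and (A.6) holds with $\ell=1$.

In either case, symmetrize each block in turn and apply (F1) conditionally. Integrate using (A.5), (A.6) and the independence of $J$ and $J'$. For any fixed operator $B$ from $\mathbb R^p$ to the feature space, we obtain

$$
\|E_1B\|_{L_t}\le C\|B\|\sqrt{\frac{\ell\bar\kappa m}n},\qquad\|E_1E_2^*\|_{L_t}\le\frac{C\ell(\bar\kappa m+\kappa_2\sqrt m)}n.
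$$

***Step 5: Conclusion.*** Take $B=A^*Q$, use $\|Q\|\le\eta^{-1/2}$, and integrate over the anchors with (A.3). The four terms in (A.2) contribute at most

$$
C\left\{\sqrt z+z+(1+\sqrt z)\sqrt{\frac{\ell\bar\kappa m}{n\eta}}+\frac{\ell(\bar\kappa m+\kappa_2\sqrt m)}{n\eta}\right\}\le\frac{C\Delta(\eta)}\eta.\qquad∎
$$

### Proof of Theorem 2

Let $r_0$ be the expression in braces in the theorem. We may assume $r_0\le1$. Then $\Delta(\lambda_d)/\lambda_d\le2r_0$, and (3) gives $\sqrt{m/n}\le r_0$.

By Lemma A.1 with $\eta=\lambda_d$, (F5) and Markov's inequality, Lemma A.2 below applies to $(\widetilde M,\widehat S)$ with $\delta=Cr_0$, with probability at least $1-\alpha$. If this $\delta$ exceeds $1/4$, the claim is trivial. For $\widehat M$, Proposition 1(i) adds $C/(n\lambda_d)$ to $\delta$. ∎

**Lemma A.2.** *Let $M\succeq0$ have rank $d$ and smallest positive eigenvalue $\eta$, and put $Q=(M+\eta I)^{-1/2}$. Suppose that $M'$ and $S$ are symmetric, with*

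$$
\|Q(M'-M)Q\|\le\delta,\qquad\|S-I\|\le\delta\le1/4.
$$

*Then the orthogonal projections onto $\operatorname{span}(M)$ and onto the leading $d$-dimensional eigenspace of $S^{-1}M'$ differ by at most $7\delta$ in norm.*

**Proof.** Choose leading eigenvectors $U$ with $U^TSU=I$ and $M'U=SUD$, where $D$ is diagonal. For $v\in\operatorname{span}(M)$,

$$
v^TM'v\ge(1-2\delta)v^TMv\ge\tfrac25\eta\,v^TSv.
$$

Hence $D\succeq\frac25\eta I$. Also $(1-\delta)(M+\eta I)\preceq M'+\eta I$, so

$$
U^TQ^{-2}U\preceq\tfrac43(D+\tfrac43\eta I)\preceq6D.
$$

Let $\Pi$ project onto the null space of $M$. Since $\Pi Q^{-1}=\sqrt\eta\,\Pi$,

$$
\|\Pi SU\|=\|\Pi(M'-M)UD^{-1}\|\le\sqrt\eta\,\delta\,\|Q^{-1}UD^{-1/2}\|\|D^{-1/2}\|\le4\delta.
$$

Therefore $\|\Pi U\|\le6\delta$. The singular values of $U$ are at least $\sqrt{4/5}$, and the claim follows. ∎

### Proof of Theorem 3

In this proof, $\langle g,g'\rangle$ and $\|g\|_2$ refer to $L_2(P)$. Let $\phi$ be the centered feature map, so $\|\phi\|\le2$, and put $b(g)=\|Eg(Y)\phi(Y)\|^2$.

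Call $g$ *admissible* if $Eg(Y)=0$, $|g|\le1$ and $b(g)=4e\lambda$. For admissible $g$ and unit $u$, consider the density

$$
1+\tfrac12\sin(u^Tx)g(y)
$$

with respect to $P_0=N(0,I_p)\times P$. Its marginals are $N(0,I_p)$ and $P$. Since sine is odd,

$$
E[\exp\{(v^TX)^2/4\}\mid Y]=\sqrt2
$$

for unit $v$. Moreover, $E(X\mid Y)=g(Y)u/(2\sqrt e)$, and $Y$ depends on $X$ only through $u^TX$. Thus $\Lambda=\lambda uu^T$, and the law belongs to $\mathcal P_\lambda$.

Let $\varpi$ be a prior on admissible functions. Define

$$
D_k(\xi,y)=\int\prod_{i\le k}\{1+\tfrac12\sin(\xi_i)g(y_i)\}\,d\varpi(g),\qquad\mathcal I=E_0\frac{\|\nabla_\xi D_n\|^2}{D_n}.
$$

Under $E_0$, the variables $\xi_i\sim N(0,1)$ and $y_i\sim P$ are all independent.

***Step 1: Reduction to $\mathcal I$.*** Let $\mathbf X$ be the $n\times p$ data matrix. The mixture likelihood ratio is $L_u=D_n(\mathbf Xu,\mathbf Y)$.

Move $u$ along a great circle at unit speed. Under $P_0^n$, the vector $\mathbf X\dot u$ is standard normal and independent of $(\mathbf Xu,\mathbf Y)$. The derivative of $\sqrt{L_u}$ therefore has squared $L_2$ norm $\mathcal I/4$. Consequently, the total variation distance between two mixtures is at most

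$$
\|\sqrt{L_u}-\sqrt{L_{u'}}\|_{L_2}\le\tfrac12\sqrt{\mathcal I}\operatorname{ang}(u,u').
$$

We now apply Assouad's argument. Put $\epsilon=\pi^{-1}\min\{1,\sqrt{(p-1)/\mathcal I}\}$ and

$$
u_\sigma=\big(\sqrt{1-\epsilon^2},\ \epsilon\sigma/\sqrt{p-1}\big),\qquad\sigma\in\{-1,1\}^{p-1}.
$$

Neighboring vertices form an angle of at most $\pi\epsilon/\sqrt{p-1}$. Their mixtures are thus within $1/2$ in total variation. For uniform $\sigma$, any estimator misclassifies each coordinate with probability at least $1/4$. Hence, with probability at least $1/8$, it misclassifies at least one eighth of the coordinates.

If $\sigma$ and $\sigma'$ differ in that many coordinates, then

$$
\|u_\sigma u_\sigma^T-u_{\sigma'}u_{\sigma'}^T\|\ge\|u_\sigma-u_{\sigma'}\|/\sqrt2\ge\epsilon/2.
$$

Rounding an estimator to the nearest vertex gives the two lower bounds with thresholds $\epsilon/4$ and $\lambda\epsilon/4$. It remains to choose a prior with small $\mathcal I$.

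***Step 2: A bound for $\mathcal I$.*** We claim that, for independent $g,g'\sim\varpi$,

$$
\mathcal I\le C\log E\exp\{n\langle g,g'\rangle_+\}.\tag{A.7}
$$

The argument uses the chain rule for Bayes predictive densities, as in Yang and Barron (1999). Let $g_k$ be the posterior mean of $g$ after $k$ observations $(\xi_i,y_i)$. Then

$$
D_{k+1}=D_k\{1+\tfrac12\sin(\xi_{k+1})g_k(y_{k+1})\}.
$$

Under the mixture, $(g_k)$ is a martingale, so $v_k=E\|g_k\|_2^2$ is nondecreasing. Differentiating $D_n$ in $\xi_n$ and using exchangeability gives $\mathcal I\le nv_{n-1}/2$.

For $|x|\le1/2$, we have $(1+x)\log(1+x)\ge x+x^2/3$. The chain rule therefore gives

$$
E_0D_{2n}\log D_{2n}\ge c\sum_{k=0}^{2n-1}v_k\ge cnv_{n-1}.
$$

On the other hand, Jensen's inequality gives

$$
E_0D_{2n}\log D_{2n}\le\log E_0D_{2n}^2=\log E(1+c_1\langle g,g'\rangle)^{2n},
$$

where $c_1=E\sin^2(\xi_1)/4\le1/4$. This proves (A.7).

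***Step 3: A prior adapted to the kernel.*** Let $f=(f_1,\dots,f_k)^T$ be the coordinates of $\phi$ along the first $k$ eigenvectors of its covariance operator. Put $K_*(y,y')=f(y)^Tf(y')$, and choose $k$ so that

$$
\kappa_2^2/2\le EK_*(Y_1,Y_2)^2\le\kappa_2^2.
$$

For $\zeta\sim N(0,I_k)$, let $s_\zeta(y)$ be $\sin\{\zeta^Tf(y)\}$ minus its mean under $P$. Then $|s_\zeta|\le2$. A Gaussian calculation gives

$$
\Gamma(y,y'):=E_\zeta[\sin\{\zeta^Tf(y)\}\sin\{\zeta^Tf(y')\}]=e^{-(\|f(y)\|^2+\|f(y')\|^2)/2}\sinh K_*(y,y').
$$

It follows that $|\Gamma|\le|K_*|$ and $\Gamma K_*\ge e^{-4}K_*^2$.

For a function $a$ with $|a|\le1$, put $\Phi_a(\zeta)=\|E_Ya(Y)s_\zeta(Y)f(Y)\|$. This function is $\kappa_1$-Lipschitz, because

$$
\|Eg(Y)f(Y)\|\le\sqrt{\kappa_1}\|g\|_2,\qquad\|s_\zeta-s_{\zeta'}\|_2\le\sqrt{\kappa_1}\|\zeta-\zeta'\|.
$$

Let $\Gamma^\circ$ be $\Gamma$ centered in both arguments. Centering is an $L_2$ contraction, so

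$$
E\Phi_a^2=E\{a(Y_1)a(Y_2)K_*(Y_1,Y_2)\Gamma^\circ(Y_1,Y_2)\}\le\kappa_2^2.
$$

By (F6), $\Phi_a\le\kappa_2+\kappa_1\chi$ for a variable $\chi\ge0$ with $\Pr(\chi>x)\le e^{-x^2/2}$.

Take $a\equiv1$. Since $K_*$ is centered, $E\Phi_1^2=E(K_*\Gamma)\ge e^{-4}\kappa_2^2/2$. Also $E\Phi_1^4\le C\kappa_2^4$, because $\kappa_1\le\kappa_2$. By the Paley–Zygmund inequality, the event $\Omega=\{\Phi_1^2\ge c_2\kappa_2^2\}$ has probability at least $c_3$, for absolute constants $c_2,c_3>0$.

Put $\delta=4e\lambda/(c_2\kappa_2^2)$. This is at most $1/4$ when $\lambda\le c\kappa_2^2$. On $\Omega$, define

$$
g_\zeta=\{4e\lambda/b(s_\zeta)\}^{1/2}s_\zeta.
$$

The multiplier is at most $\sqrt\delta$, since $b(s_\zeta)\ge\Phi_1^2$. Hence $g_\zeta$ is admissible. Let $\varpi$ be its law given $\Omega$. Then

$$
E\exp\{n\langle g,g'\rangle_+\}\le1+c_3^{-2}E\exp\{n\delta\langle s_\zeta,s_{\zeta'}\rangle\},
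$$

where $\zeta,\zeta'$ on the right are independent and unconditioned.

For fixed $\zeta'$, the map $\zeta\mapsto\langle s_\zeta,s_{\zeta'}\rangle$ is odd and so has mean zero. Its gradient has norm $\Phi_a(\zeta')$, with $a(y)=\cos\{\zeta^Tf(y)\}$. Apply (F6) in $\zeta$, and then integrate first over $\zeta'$. If $n\delta\kappa_1\le1/4$, the bound $Ee^{\chi^2/4}\le2$ gives

$$
E\exp\{n\delta\langle s_\zeta,s_{\zeta'}\rangle\}\le E\exp\{\pi^2n^2\delta^2\Phi_a(\zeta')^2/8\}\le2\exp(3n^2\delta^2\kappa_2^2).
$$

By (A.7), we then have $\mathcal I\le C(1+n^2\lambda^2/\kappa_2^2)$.

***Step 4: The two regimes.*** The ratio of the first term of $r(\lambda)$ to the second is $\sqrt{n\lambda\kappa_1}/\kappa_2$, a constant multiple of $\sqrt{n\delta\kappa_1}$.

If $n\delta\kappa_1\le1/4$, the second term dominates up to a constant. Step 3 then gives $\epsilon\ge c\min\{1,r(\lambda)\}$.

Otherwise the first term dominates up to a constant, and we use a point mass for $\varpi$. By (A.7), $\mathcal I\le Cn\|g\|_2^2$. If $\lambda\le c\kappa_1^2$, the function $g=\sqrt{4e\lambda}\,f_1/\kappa_1$ is admissible and has $\|g\|_2^2=4e\lambda/\kappa_1$. Again $\epsilon\ge c\min\{1,r(\lambda)\}$.

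If only $\lambda\le c\kappa_2^2$ is assumed, take $g=g_\zeta$ for one $\zeta\in\Omega$. Then $\|g\|_2^2\le\delta$, which gives $\epsilon\ge c(\kappa_2/\sqrt{\kappa_1})\min\{1,r(\lambda)\}$. ∎

### Proof of Theorem 4

***Step 1: Linearization.*** We expand the kernel in the manner of El Karoui (2010). Let $I_3+\Theta$ be the Gram matrix of $Y_1,Y_2,Y_3$, divided by $q$. Condition 3 gives $\|\Theta\|_{L_8}\le Cq^{-1/2}$. For the off-diagonal entries, this follows by conditioning on one of the two vectors.

In both cases $K_{123}$ is a bounded function of $\Theta$ that is twice continuously differentiable near zero. Its first-order Taylor remainder is therefore at most $C\|\Theta\|^2$ everywhere. Consequently,

$$
K_w(y,y')=a_0+\frac\beta q\,y^Ty'+a(y,w)+a(y',w)+\rho(y,y',w),\tag{A.8}
$$

where $\|\rho(Y_1,Y_2,Y_3)\|_{L_4}\le C/q$ and $\|K_{123}-a_0\|_{L_4}\le Cq^{-1/2}$. Differentiation gives $\beta=-2K_0'(2)$ in the kernel case and $\beta=2/(\pi\sqrt3)$ in the projection case.

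The constant and the two additive terms cancel in $H[K]$. With $A=EZY^T$, we obtain

$$
M=\frac\beta qAA^T+E(Z_1Z_2^T\rho).
$$

Since $\|A\|\le C$, Cauchy–Schwarz gives $\lambda_1\le C/q$.

***Step 2: The linear kernel.*** Use the block representation (A.2) with $\phi(y)=y$ and no anchors. By (F5),

$$
E\|E_1B\|\le C\|B\|\sqrt{p/n}
$$

for every fixed $q\times p$ matrix $B$.

We also have $E\|E_2\|\le C\sqrt{(p+q)/n}$. For $q\le n$, this is (F5). For $q>n$, apply (F5) to both factors on the right of

$$
\|A+E_2\|^2\le\Big\|N^{-1}\sum V_j'V_j'^T\Big\|\,\Big\|N^{-1}\sum\psi_j'\psi_j'^T\Big\|,
$$

and use Cauchy–Schwarz.

Take $B=A^T$ and, conditionally on the second block, $B=E_2^T$. The U-statistic with kernel $y^Ty'$ then has expected error at most $C(\sqrt{p/n}+\sqrt{pq}/n)$.

***Step 3: The remainder.*** Write $H[\rho]=(Z_i-Z_{i'})(Z_j-Z_{j'})^T\varrho$ on a distinct tuple, where $\|\varrho\|_{L_4}\le C/q$. Cauchy–Schwarz gives

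$$
E\|H[\rho]\|_F^2\le Cp^2/q^2.
$$

Conditioning on one observation integrates out at least one whole pair, say $(j,j')$. The coordinates of $(Z_j-Z_{j'})/\sqrt2$ are orthonormal. Bessel's inequality therefore gives

$$
\|E\{(Z_j-Z_{j'})\varrho\mid i,i',s\}\|^2\le2E(\varrho^2\mid i,i',s),
$$

where the conditioning is on the indicated observations. Hence the conditional mean of $H[\rho]$ given any one observation has expected squared Frobenius norm at most $Cp/q^2$.

Now expand the variance of the U-statistic over pairs of tuples. Disjoint tuples are independent. A fraction $O(n^{-1})$ of the pairs share exactly one index, and a fraction $O(n^{-2})$ share more. The mean squared Frobenius error is thus at most $Cq^{-2}(p/n+p^2/n^2)$. Together with Step 2, this proves the bound for $\widetilde M$.

***Step 4: The subspaces.*** Apply Proposition 1(ii) with $\nu_4\le Cq^{-1/2}$. It shows that $M'=(\widehat M-b_n\widehat S)/a_n$ satisfies the same error bound as $\widetilde M$. The matrices $\widehat S^{-1}M'$ and $\widehat S^{-1}\widehat M$ have the same leading eigenspace.

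Lemma A.2 bounds the subspace loss by

$$
7\max\{\|M'-M\|/\lambda_d,\ \|\widehat S-I\|\}.
$$

This bound holds trivially when the maximum exceeds $1/4$. Take expectations, and use (F5) and $q\lambda_d\le C$. The same argument applies to $\widetilde M$, which proves (i).

***Step 5: The lower bound.*** Average (A.8) over $w\sim P$ and center in both arguments. The centered version of $\bar K$ is $\beta y^Ty'/q$ plus a kernel of $L_2$ norm at most $C/q$.

The integral operator with kernel $y^Ty'$ has the nonzero eigenvalues of $\operatorname{Cov}(Y)$. These are bounded by $C$, sum to $q$, and number at most $q$. For $\bar K$ we therefore have

$$
\kappa_1\le C/q,\qquad\kappa_2\ge\beta q^{-1/2}-C/q.
$$

By (3), $\kappa_1\asymp\kappa_2^2\asymp1/q$ for large $q$. The last assertion of Theorem 3 now proves (ii). ∎

Finally, consider the normal example of Section 4. There $E(Z\mid Y)=AY$, and rotation invariance gives $E\{Y_1Y_2^T\bar K(Y_1,Y_2)\}=\mu I_q$ for a scalar $\mu$. Equation (A.8) and Bessel's inequality give $\sqrt q\,|\mu-\beta/q|\le C/q$. Since $M=\mu AA^T$, the stated expression for $q\lambda_d$ follows.

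## References

Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23, 535–561.

Cai, C., Li, G., Chi, Y., Poor, H. V. and Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Statist.* 49, 944–967.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 60–89.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38, 1–50.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

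Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 316–327.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* 49, 1–20.

Liu, J., Zhang, Y. and Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Mai, Q., Shao, X., Wang, R. and Zhang, X. (2025). Slicing-free inverse regression in high-dimensional sufficient dimension reduction. *Statist. Sinica* 35, 1–23.

Minsker, S. and Wei, X. (2019). Moment inequalities for matrix-valued U-statistics of order 2. *Electron. J. Probab.* 24.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, 167–241. Springer.

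Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164, 60–72.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27, 1564–1599.

Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* 105, 1455–1466.
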